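# Parametric Linear Dynamic Logic with Two Marks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric Linear Dynamic Logic (PLDL) adds variable time bounds to Linear Dynamic Logic (LDL). Faymonville and Zimmermann analyze it through an auxiliary logic, LDL$_{cp}$, whose operators look across at most one change of a color. Their main theorem translates LDL$_{cp}$ into alternating Büchi automata with linearly many states. We give a simpler proof of this theorem and of its consequences. If two marks alternate along a word, then an interval contains at most one marked position exactly when it avoids one of the two marks. Plain LDL can say this, so the new operators disappear. One canonical run then proves both directions of the translation into automata.

For PLDL formulas in which no variable occurs with both polarities, we deduce that model checking is PSPACE-complete and realizability is 2EXPTIME-complete, with exponential and doubly-exponential bounds on the parameters. Polarity has to be counted through tests. The original well-formedness condition omits this, and we show that both problems are undecidable if that condition is read literally.

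## 1 Introduction

Linear Temporal Logic (LTL) owes its algorithms to a translation into Büchi automata of exponential size. It has two well-known limitations: it misses some $\omega$-regular properties, and it cannot ask for an unspecified but uniform time bound. LDL [6, 19] removes the first by guarding its modalities with regular expressions. Parametric LTL [1] and PROMPT-LTL [9] remove the second by attaching variables to temporal operators. Faymonville and Zimmermann [4, 5] combined the two extensions into PLDL. For example,
$$[\mathtt{tt}^*]\big(\mathit{req}\to\langle(\mathtt{tt};\mathtt{tt})^*\rangle_{\le x}\,\mathit{resp}\big)$$
asks that each request be answered after an even number of steps, and after at most $x$ of them.

Their analysis adapts the alternating color technique of Kupferman, Piterman and Vardi [9]. It first removes parameterized boxes by a rewriting procedure. It then replaces parameterized diamonds by new, changepoint-bounded operators, which gives the logic LDL$_{cp}$. The main theorem [4, Theorem 2] builds an alternating automaton for each operator of this logic, using a product with a changepoint-counting automaton for the new ones. Finally, model checking is reduced to a special pumpable non-emptiness problem. The full version [5] follows the same route, and later work extends it [22] or uses its results [14].

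Our proof rests on two simplifications.

1. **No new operators are needed.** Write $r|g$ for the expression $r$ with every letter it reads required to satisfy $g$. If marks $t_0$ and $t_1$ alternate, then "$\langle r\rangle\psi$, crossing at most one mark" is the LDL formula
$$\langle r|\neg t_0\rangle\psi\ \vee\ \langle r|\neg t_1\rangle\psi .$$
The same operation with $g=\mathtt{ff}$ removes the parameterized boxes.
2. **One run suffices.** The true statements about a word form a run of our automaton. If the formula holds, this run accepts. If it fails, this run exhibits a rejecting path in every run for the formula. There is no separate construction for boxes, and no runs are glued together.

Model checking then becomes an ordinary Büchi emptiness test with periodic marks.

Several ideas are inherited. Annotating a word so that bounds become $\omega$-regular is due to [9], whose LTL formula for one color change also has two cases. The pumping arguments in Sections 4 and 5 are adapted from there. Colcombet, Kuperberg and Lombardy [3] measure intervals by clock ticks in a similar spirit. Automata as temporal connectives go back to Vardi and Wolper [20], and our transition formula is a variant of the disjunction over $\varepsilon$-paths in [4]. Dualization, and weak alternating automata for dynamic logics, are due to Muller, Saoudi and Schupp [12, 13]. What we add is the elimination of the bounded operators and the short argument that results. Our proofs use no result about LDL, PLDL or PROMPT-LTL, only classical facts about automata, games and LTL.

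The complexity results need a correction to the notion of well-formedness in [4, 5], which we explain in Section 2. The main theorem does not involve variables and is unaffected.

## 2 PLDL

Let $P$ be a finite set of atomic propositions. Formulas and regular expressions are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\langle r\rangle\varphi\mid\langle r\rangle_{\le z}\varphi,\qquad r::=\beta\mid\varphi?\mid r+r\mid r;r\mid r^*,$$
where $p\in P$, $z$ is a variable, and $\beta$ is a propositional formula. The expressions $\beta$ and $\varphi?$ are the *atoms*, and the latter are called *tests*. Boxes are abbreviations: $[r]\psi=\neg\langle r\rangle\neg\psi$ and $[r]_{\le z}\psi=\neg\langle r\rangle_{\le z}\neg\psi$. LDL consists of the formulas without variables.

The size $|\varphi|$ is the number of distinct subformulas, including those in tests, plus the total length of their regular expressions. A test counts as one symbol of its expression, and equal subformulas are stored once. Up to a constant factor, this is at most the size used in [4].

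Fix a word $w=w_0w_1\cdots\in(2^P)^\omega$ and a valuation $\alpha$ of the variables in $\mathbb N$. We identify a pair $(m,n)$, where $m\le n$, with the *interval* $\{m,\dots,n-1\}$ of length $n-m$. The set $\mathcal R(r)$ of *matches* of $r$ is defined by
$$\mathcal R(\beta)=\{(n,n+1): w_n\models\beta\},\qquad \mathcal R(\theta?)=\{(n,n):\theta\text{ holds at }n\},$$
with $+$, $;$ and $^*$ interpreted as union, composition and reflexive-transitive closure.

A proposition $p$ holds at $n$ if $p\in w_n$, and the Boolean connectives have their usual meaning. The formula $\langle r\rangle\psi$ holds at $m$ if $\psi$ holds at some $n$ with $(m,n)\in\mathcal R(r)$. For $\langle r\rangle_{\le z}\psi$ we also require $n-m\le\alpha(z)$. We write $(w,\alpha)\models\varphi$ if $\varphi$ holds at $0$, and omit $\alpha$ when there are no variables.

LTL embeds with linear growth, by $\mathbf X\psi=\langle\mathtt{tt}\rangle\psi$ and $\psi\,\mathbf U\,\chi=\langle(\psi?;\mathtt{tt})^*\rangle\chi$. We use its operators freely.

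**Definition 1.** An occurrence of a variable is *positive* if it lies below an even number of negations, and *negative* otherwise. Boxes are expanded for this count, and the count continues into tests. A formula is *well-formed* if no variable has occurrences of both kinds. We then call the variables themselves positive or negative.

In [4, 5], formulas are in negation normal form, and the requirement is that no variable bounds both a diamond and a box. This agrees with Definition 1 whenever no parameterized operator occurs inside a test of a box. In general it is too weak, because $[\theta?]\mathtt{ff}$ is equivalent to $\neg\theta$. For instance, $[(\langle\mathtt{tt}^*\rangle_{\le x}p)?]\mathtt{ff}$ becomes harder to satisfy as $x$ grows, contrary to [4, Lemma 2]. The appendix shows that model checking and realizability are undecidable under that requirement. From now on, PLDL formulas are well-formed in the sense of Definition 1.

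### 2.1 Two Marks and LDL$_{cp}$

Let $t_0,t_1$ be fresh propositions, called *marks*. A *marking* of $w$ is a word obtained by adding marks to some letters of $w$. An interval is *short* if $t_0$ holds nowhere in it or $t_1$ holds nowhere in it.

For a propositional formula $g$, obtain $r|g$ from $r$ by replacing each propositional atom $\beta$ by $\beta\wedge g$. Tests are left untouched. Define the abbreviation
$$\langle r\rangle_{sh}\psi\ =\ \langle r|\neg t_0\rangle\psi\vee\langle r|\neg t_1\rangle\psi .$$

**Lemma 1.** *The formula $\langle r\rangle_{sh}\psi$ has the meaning of $\langle r\rangle\psi$ restricted to short matches. The formula $\langle r|\mathtt{ff}\rangle\psi$ has the meaning of $\langle r\rangle\psi$ restricted to matches of length $0$.*

*Proof.* By induction on $r$, the matches of $r|g$ are those matches of $r$ at all of whose positions $g$ holds. ∎

Replacing any number of diamonds by these formulas increases the size only by a constant factor. Indeed, each replaced diamond yields at most three subformulas and two copies of its expression, while $\psi$ and the formulas in tests are shared.

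We apply Lemma 1 first to LDL$_{cp}$. Here one proposition $c$ is distinguished, and its truth value, $0$ or $1$, is the *color* of a position. A *changepoint* is position $0$ or a position whose color differs from that of its predecessor. LDL$_{cp}$ extends LDL by $\langle r\rangle_{cp}\psi$, which restricts $\langle r\rangle\psi$ to matches containing at most one changepoint, and by the dual box $\neg\langle r\rangle_{cp}\neg\psi$. Let $w^{cp}$ be the marking of $w$ that puts $t_b$ exactly on the changepoints of color $b$.

**Lemma 2.** *For every LDL$_{cp}$ formula $\varphi$ there is an LDL formula $\varphi'$ of size $O(|\varphi|)$ such that, for all $w$, we have $w\models\varphi$ if and only if $w^{cp}\models\varphi'$.*

*Proof.* Consecutive changepoints have different colors. So an interval contains at most one changepoint if and only if it is short in $w^{cp}$. Replace every $\langle r\rangle_{cp}$ by $\langle r\rangle_{sh}$ and apply Lemma 1. ∎

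Lemma 1 also applies to PLDL directly. Obtain the LDL formula $\widehat\varphi$ from a PLDL formula $\varphi$ by the following replacements, performed from the inside out and also within tests:
$$\langle r\rangle_{\le x}\psi\mapsto\langle r\rangle_{sh}\psi\quad(x\text{ positive}),\qquad\langle r\rangle_{\le y}\psi\mapsto\langle r|\mathtt{ff}\rangle\psi\quad(y\text{ negative}).$$

A marking is *$k$-spaced* if all intervals of length at most $k$ are short. It is *$k$-bounded* if all short intervals have length at most $k$. For $k\ge1$, the *$k$-periodic* marking puts $t_0$ on the positions $0,2k,4k,\dots$ and $t_1$ on the positions $k,3k,5k,\dots$. It is $k$-spaced and $2k$-bounded. Let $\alpha_k$ give the value $k$ to positive variables and $0$ to negative ones.

**Lemma 3** (cf. [9, Lemma 2.1]). *Let $u$ be a marking of $w$.*

1. *If $(w,\alpha)\models\varphi$, the values of $\alpha$ on the variables of $\varphi$ are at most $k$, and $u$ is $k$-spaced, then $u\models\widehat\varphi$.*
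2. *If $u\models\widehat\varphi$ and $u$ is $k$-bounded, then $(w,\alpha_k)\models\varphi$.*

*Proof.* Evaluate $\varphi$ by giving each variable a *scope*, that is, a set of intervals to which the matches of its diamonds are restricted. A valuation $\alpha$ gives $z$ the intervals of length at most $\alpha(z)$. By Lemma 1, evaluating $\widehat\varphi$ on $u$ amounts to giving positive variables the short intervals and negative variables the intervals of length $0$.

Every construct other than negation is monotone in its arguments, and a diamond is also monotone in its scope. By structural induction, $\varphi$ therefore stays true when the scopes of positive variables grow and those of negative variables shrink. Both statements are changes of this kind. ∎

## 3 From LDL$_{cp}$ to Alternating Büchi Automata

An alternating Büchi automaton has an initial state, a set of accepting states, and a transition function $\delta$ that maps a state and a letter to a positive Boolean formula over the states. The constants $\mathtt{tt}$ and $\mathtt{ff}$ are allowed.

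A *run* on $w$ is a graph whose vertices are pairs $(s,n)$ of a state and a position, and whose edges increase the position by one. It must contain the initial state at position $0$, and the states of the successors of each vertex $(s,n)$ must satisfy $\delta(s,w_n)$. The run is *accepting* if every infinite path visits accepting states infinitely often. The automaton accepts the words that have an accepting run.

**Theorem 1.** *For every LDL or LDL$_{cp}$ formula $\varphi$ there is an alternating Büchi automaton with $O(|\varphi|)$ states that accepts exactly the models of $\varphi$. Given $\varphi$, a state $s$, a letter $a$ and a set $X$ of states, one can decide $X\models\delta(s,a)$ in polynomial space.*

By Lemma 2, the work lies in the case of LDL. So let $\varphi$ be an LDL formula. Passing to $\langle\mathtt{tt}?\rangle\varphi$, we may assume that it is a diamond formula.

**States.** List the diamond subformulas as $d_1,\dots,d_h=\varphi$, each after its own subformulas. For $d_i=\langle r\rangle\psi$, regard $r;\psi?$ as an ordinary regular expression whose letters are its atoms. Take an equivalent finite automaton without $\varepsilon$-transitions, with $O(|r|)$ states and one initial state $q_i$, such as the position automaton [7]. Its edges are *test edges* or *letter edges*, according to their atoms, and its states have *level* $i$. Let $Q$ be the disjoint union of all these state sets.

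Given a word $w$, make $Q\times\mathbb N$ into a graph:

- a test edge $q\xrightarrow{\theta?}q'$ leads from $(q,n)$ to $(q',n)$ if $\theta$ holds at $n$;
- a letter edge $q\xrightarrow{\beta}q'$ leads from $(q,n)$ to $(q',n+1)$ if $w_n\models\beta$.

The *deadline* $e(q,n)$ is the least $m$ such that $(q,n)$ reaches some $(q',m)$ with $q'$ final. It is $\infty$ if there is no such $m$. Note that $e(q,n)\ge n$.

Say that $q$ *holds at* $n$ if $e(q,n)<\infty$. The matches of an expression are obtained by composing the matches of the atoms along the words of its language. Hence $d_i$ holds at $n$ if and only if $q_i$ does.

**Transitions.** For a letter $a$ and a subformula or state $\xi$, we define a Boolean formula $\partial_a\xi$ over $Q$. Let $\partial_ap$ be $\mathtt{tt}$ if $p\in a$ and $\mathtt{ff}$ otherwise. Let $\partial_a$ commute with $\neg,\wedge,\vee$, and put $\partial_ad_i=\partial_aq_i$. For a state $q$, put
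$$\partial_aq=\bigvee_{\pi}\Big(\mathrm{exit}_a(\pi)\wedge\bigwedge_{\theta?\text{ on }\pi}\partial_a\theta\Big).$$
Here $\pi$ ranges over the simple paths of test edges that start in $q$, including the empty path. If $\pi$ ends in a final state, then $\mathrm{exit}_a(\pi)=\mathtt{tt}$. Otherwise, $\mathrm{exit}_a(\pi)$ is the disjunction of the states reached from the end of $\pi$ by a letter edge whose label $a$ satisfies.

The tests on $\pi$ contain only diamonds of lower level than $q$. So the definition is well-founded, and the formulas $\partial_a\theta$ in it mention only states of lower level than $q$.

A path from $(q,n)$ to a final state starts with test edges, from which cycles can be deleted, and then either stops or takes a letter edge. Induction along the definition therefore gives:

$$\xi\text{ holds at }n\iff\partial_{w_n}\xi\text{ is true when each state has its truth value at }n+1.\tag{1}$$

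The states of our automaton $\mathfrak A$ are the *literals* $q$ and $\neg q$ for $q\in Q$. The initial state is $q_h$, and the accepting states are the negative literals. The transitions are
$$\delta(q,a)=\mathrm{nnf}(\partial_aq),\qquad\delta(\neg q,a)=\mathrm{nnf}(\neg\partial_aq),$$
where $\mathrm{nnf}$ pushes negations down to the states, giving a positive formula over the literals.

**The canonical graph.** The vertices of the *canonical graph* of $w$ are the pairs $(\ell,n)$ such that the literal $\ell$ holds at $n$. A vertex inherits its level and deadline from the underlying pair $(q,n)$. There is an edge from a vertex at position $n$ to a vertex at position $n+1$ whenever the latter has a lower level, or has the same level and the same deadline.

**Lemma 4.** *In the canonical graph, the successors of each vertex $(\ell,n)$ satisfy $\delta(\ell,w_n)$, and on every infinite path all but finitely many literals are negative.*

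*Proof.* Let $\ell=\neg q$. By (1), the literals that hold at $n+1$ satisfy $\delta(\ell,w_n)$. This formula mentions only literals of lower level and negative literals of the same level. Those that hold at $n+1$ are all successors, the latter because their deadline is $\infty$, like that of $(\ell,n)$.

Let $\ell=q$. Take a shortest path from $(q,n)$ to a final state at position $e(q,n)$. Its maximal initial segment $\pi$ of test edges is simple. Each test $\theta$ on $\pi$ holds at $n$, so by (1) the successors of lower level satisfy $\mathrm{nnf}(\partial_{w_n}\theta)$. If $\pi$ ends in a final state, its exit is $\mathtt{tt}$. Otherwise the path continues by a letter edge to some $(q',n+1)$, which has the same level and deadline as $(q,n)$. Then $q'$ is a successor and satisfies the exit. In both cases the disjunct for $\pi$ is satisfied.

Along an infinite path the level is eventually constant, and from then on so is the deadline. As $e(q,n)\ge n$, this constant deadline is $\infty$. ∎

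*Proof of Theorem 1.* If $w\models\varphi$, the canonical graph contains $(q_h,0)$, and by Lemma 4 it is an accepting run.

If $w\not\models\varphi$, the canonical graph contains $(\neg q_h,0)$. Let $\rho$ be any run of $\mathfrak A$ on $w$. For every Boolean formula $f$, if sets $X$ and $Y$ of literals satisfy $\mathrm{nnf}(f)$ and $\mathrm{nnf}(\neg f)$ respectively, then $X$ contains a literal whose complement is in $Y$. This is immediate by induction on $f$. Applying it at each position, starting from $(q_h,0)$, we obtain an infinite path in $\rho$ whose complemented literals form a path in the canonical graph. By Lemma 4, the path in $\rho$ is eventually positive. So $\rho$ is not accepting.

The automaton has $2|Q|=O(|\varphi|)$ states. To decide $X\models\delta(\ell,a)$, evaluate the definition of $\partial_a$ recursively, keeping track of the sign. The recursion has polynomial depth and each call stores one simple path, so polynomial space suffices.

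Finally, let $\varphi$ be an LDL$_{cp}$ formula, and take the automaton for the formula $\varphi'$ of Lemma 2. The $n$-th letter of $w^{cp}$ is determined by $w_n$ and the previous color. Store that color in the state, with a third value for position $0$. The resulting automaton has three times as many states, and on input $w$ it simulates the automaton for $\varphi'$ on $w^{cp}$. ∎

*Remark.* We followed the written definition of $\langle r\rangle_{cp}$ in [4]. The automaton in Figure 1(c) of that paper does not count a changepoint at the first position of a match. Theorem 1 also holds for this reading, since our construction sees a diamond only through its finite automaton. For the disjunct avoiding $t_b$, use two copies of the automaton for $r;\psi?$ and start in the first. Redirect the letter edges of the first copy into the second, and require $\neg t_b$ only on the letter edges of the second.

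The Miyano–Hayashi construction [11] turns an alternating Büchi automaton into an equivalent non-deterministic one whose states are pairs of sets of states. Its initial state and acceptance condition are explicit, and its transitions can be tested in polynomial space using queries of the form $X\models\delta(s,a)$. This gives the following.

**Corollary 1.** *Every LDL or LDL$_{cp}$ formula $\varphi$ has an equivalent non-deterministic Büchi automaton with $2^{O(|\varphi|)}$ states. The states have polynomial length, and the transitions can be tested in polynomial space.*

The next two sections use this corollary only for LDL.

## 4 Model Checking

A transition system $\mathcal S$ has a finite set $S$ of states, an initial state, an edge relation in which every state has a successor, and a labeling $\lambda\colon S\to2^P$. Its *traces* are the label sequences of the infinite paths from the initial state. It satisfies $\varphi$ with respect to $\alpha$ if $(w,\alpha)\models\varphi$ for all its traces $w$. The model checking problem asks whether such an $\alpha$ exists.

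**Theorem 2.** *Model checking of well-formed PLDL formulas is PSPACE-complete.*

Let $\mathfrak B$ be the automaton of Corollary 1 for $\neg\widehat\varphi$, let $B$ be its set of states, and put $K=|S|\cdot|B|+1$.

**Lemma 5.** *The following are equivalent.*

1. *$\mathcal S$ satisfies $\varphi$ with respect to some valuation.*
2. *There is no trace of $\mathcal S$ whose $K$-periodic marking is accepted by $\mathfrak B$.*
3. *$\mathcal S$ satisfies $\varphi$ with respect to $\alpha_{2K}$.*

*Proof.* Statement 2 implies Statement 3 by Lemma 3.2, and Statement 3 trivially implies Statement 1.

Suppose Statement 2 fails, as witnessed by a path $s_0s_1\cdots$ of $\mathcal S$ and an accepting run $b_0b_1\cdots$ of $\mathfrak B$. Let $\alpha$ be any valuation, and let $k$ bound its values on the variables of $\varphi$.

For each $i\ge0$, there are $m<n$ among the $K$ positions $iK+1,\dots,(i+1)K$ with $(s_m,b_m)=(s_n,b_n)$. The interval $(m,n)$ carries no mark. For every $i$, insert $k$ additional copies of this loop into both the path and the run.

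We obtain a trace $w$ of $\mathcal S$ with a marking $u$ that $\mathfrak B$ accepts, so $u\not\models\widehat\varphi$. The marks of $u$ are more than $k$ positions apart, so $u$ is $k$-spaced. Lemma 3.1 gives $(w,\alpha)\not\models\varphi$. Since $\alpha$ was arbitrary, Statement 1 fails. ∎

*Proof of Theorem 2.* Form the product of $\mathcal S$, $\mathfrak B$ and a counter modulo $2K$ that supplies the marks. Statement 2 of Lemma 5 fails if and only if some reachable cycle of this product contains an accepting state of $\mathfrak B$. Vertices have polynomial length and edges can be tested in polynomial space. So such a cycle can be guessed one vertex at a time, and Savitch's theorem gives membership in PSPACE. Hardness holds already for LTL [18]. ∎

Lemma 5 also bounds the parameters.

**Corollary 2.** *If $\mathcal S$ satisfies a well-formed formula $\varphi$ with respect to some valuation, then it does so with respect to one whose values are at most $|S|\cdot2^{O(|\varphi|)}$.*

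## 5 Realizability

Partition the propositions of $\varphi$ into inputs $I$ and outputs $O$. A *strategy* is a map $\sigma\colon(2^I)^+\to2^O$. Its *outcomes* are the words $(i_0\cup o_0)(i_1\cup o_1)\cdots$ with $i_n\subseteq I$ and $o_n=\sigma(i_0\cdots i_n)$. It *realizes* a language if all its outcomes belong to that language. A formula $\varphi$ is *realizable* if, for some $\alpha$, some strategy realizes $\{w:(w,\alpha)\models\varphi\}$. A strategy *has $N$ states* if $o_n$ is determined by the state reached on $i_0\cdots i_n$ by a fixed deterministic automaton with $N$ states.

**Theorem 3.** *Realizability of well-formed PLDL formulas is 2EXPTIME-complete.*

We use the classical solution of Church's problem [2, 15, 17]. Given a non-deterministic Büchi automaton with $m$ states over $2^{I\cup O}$, one can decide in time $2^{\mathrm{poly}(m+|I|+|O|)}$ whether its language is realizable. If it is, then it is realized by a strategy whose number of states obeys the same bound.

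Declare the two marks to be outputs, and consider the LDL formula
$$\varphi^\dagger=\widehat\varphi\wedge\mathbf{GF}\,t_0\wedge\mathbf{GF}\,t_1 .$$

**Lemma 6.** *If $\varphi$ is realizable, then so is $\varphi^\dagger$. If a strategy with $N$ states realizes $\varphi^\dagger$, then $\varphi$ is realizable with respect to $\alpha_N$.*

*Proof.* Let $\sigma$ realize $\varphi$ with respect to $\alpha$, and let $k\ge1$ bound the values of $\alpha$ on the variables of $\varphi$. Add the $k$-periodic marks to the outputs of $\sigma$. Both marks occur infinitely often, and every outcome satisfies $\widehat\varphi$ by Lemma 3.1.

Now let a strategy with $N$ states realize $\varphi^\dagger$. Suppose that some outcome avoids $t_b$ at $N+1$ consecutive positions. At two of them, say $m<n$, the strategy is in the same state. On the input $i_0\cdots i_m(i_{m+1}\cdots i_n)^\omega$ it then outputs $t_b$ only finitely often, a contradiction. So every outcome is $N$-bounded. By Lemma 3.2, erasing the marks gives a strategy that realizes $\varphi$ with respect to $\alpha_N$. ∎

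*Proof of Theorem 3.* By Corollary 1, $\varphi^\dagger$ has a non-deterministic Büchi automaton with $2^{O(|\varphi|)}$ states, constructible in exponential time. So its realizability can be decided in doubly-exponential time, and if it is realizable, then $2^{2^{O(|\varphi|)}}$ states suffice. By Lemma 6, $\varphi$ is realizable if and only if $\varphi^\dagger$ is. Hardness holds already for LTL [16]. ∎

The same argument bounds the parameters.

**Corollary 3.** *Every realizable well-formed formula $\varphi$ is realizable with respect to a valuation whose values are at most $2^{2^{O(|\varphi|)}}$.*

As noted in [4], exponential and doubly-exponential lower bounds to go with Corollaries 2 and 3 are known already for PROMPT-LTL [9] and parametric LTL [21], respectively.

## 6 Conclusion

With two marks, a bounded diamond becomes a disjunction of two ordinary diamonds. The translation of LDL$_{cp}$ into alternating automata, and the algorithms for well-formed PLDL, thereby reduce to one construction for plain LDL, which a single canonical graph proves correct. We have not treated the assume-guarantee and optimization problems added in [5].

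## Appendix: Polarity Must Be Counted Through Tests

Nothing above depends on this appendix. It shows that Theorems 2 and 3 fail under the literal well-formedness condition of [4, 5]. The argument is in the spirit of the undecidability of parametric equality constraints [1].

**Proposition 1.** *Model checking and realizability are undecidable for formulas in negation normal form in which no variable bounds both a diamond and a box.*

*Proof.* We use no parameterized boxes. We may use negation freely, writing $\neg\theta$ as $[\theta?]\mathtt{ff}$.

For each variable $x$, take a proposition $p_x$, put $a_x=\alpha(x)+2$, and let $\mathbf F_{\le x}=\langle\mathtt{tt}^*\rangle_{\le x}$. The formula
$$\mathbf N_x\,p=\mathbf X(\neg\mathbf F_{\le x}\,p\wedge\mathbf X\mathbf F_{\le x}\,p)$$
says that the next occurrence of $p$ is exactly $a_x$ steps ahead. Hence
$$\mathit{Per}=\bigwedge_x\big(p_x\wedge\mathbf G(p_x\to\mathbf N_x\,p_x)\big)$$
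has exactly one model for each $\alpha$, in which each $p_x$ holds precisely at the multiples of $a_x$. On this word:

- $\mathbf G(p_z\leftrightarrow(p_x\wedge p_y))$ expresses $a_z=\mathrm{lcm}(a_x,a_y)$, and in particular equality;
- $\mathbf X\big((\neg p_x\wedge\neg p_z)\,\mathbf U\,(p_x\wedge\neg p_z\wedge\theta)\big)$ expresses $a_z=a_x+1$ for $\theta=\mathbf Xp_z$, and $a_z=a_x+a_y$ for $\theta=\mathbf N_y\,p_z$;
- for each constant $n$, an LTL formula expresses $a_x=n$.

Multiplication is definable with auxiliary variables. Indeed, for $f(a)=\mathrm{lcm}(a,a+1)=a^2+a$, we have $d=ab$ if and only if $f(a+b)=f(a)+f(b)+d+d$.

By Matiyasevich's theorem [10], after shifting the unknowns, there is a fixed polynomial equation $D(n,\bar a)=0$ whose solvability in integers $\bar a\ge2$ is undecidable, given $n\ge2$. Move negative terms to the other side, and add one unknown to both sides so that constants can be added by successor steps. Name every intermediate value by a variable. All these values are at least $2$, so the equation becomes a conjunction $C_n$ of the formulas above, over a fixed set of propositions.

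The equation is solvable if and only if, for some $\alpha$, every word satisfies $\mathbf X(\mathit{Per}\to C_n)$. This is an instance of model checking, for the system that produces arbitrary letters after its first one. It is also an instance of realizability, with all propositions as inputs. ∎

## References

[1] R. Alur, K. Etessami, S. La Torre, D. Peled. Parametric temporal logic for "model measuring". *ACM Trans. Comput. Log.* 2(3), 2001.

[2] J. R. Büchi, L. H. Landweber. Solving sequential conditions by finite-state strategies. *Trans. Amer. Math. Soc.* 138, 1969.

[3] T. Colcombet, D. Kuperberg, S. Lombardy. Regular temporal cost functions. ICALP 2010.

[4] P. Faymonville, M. Zimmermann. Parametric Linear Dynamic Logic. GandALF 2014. arXiv:1408.5957.

[5] P. Faymonville, M. Zimmermann. Parametric Linear Dynamic Logic (full version). arXiv:1504.03880, 2015.

[6] G. De Giacomo, M. Y. Vardi. Linear temporal logic and linear dynamic logic on finite traces. IJCAI 2013.

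[7] V. M. Glushkov. The abstract theory of automata. *Russian Math. Surveys* 16(5), 1961.

[8] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. Syst. Sci.* 4(2), 1970.

[9] O. Kupferman, N. Piterman, M. Y. Vardi. From liveness to promptness. *Formal Methods Syst. Des.* 34(2), 2009.

[10] Y. Matiyasevich. *Hilbert's Tenth Problem.* MIT Press, 1993.

[11] S. Miyano, T. Hayashi. Alternating finite automata on ω-words. *Theoret. Comput. Sci.* 32, 1984.

[12] D. E. Muller, A. Saoudi, P. E. Schupp. Weak alternating automata give a simple explanation of why most temporal and dynamic logics are decidable in exponential time. LICS 1988.

[13] D. E. Muller, P. E. Schupp. Alternating automata on infinite trees. *Theoret. Comput. Sci.* 54, 1987.

[14] D. Neider, A. Weinert, M. Zimmermann. Robust, expressive, and quantitative linear temporal logics: Pick any two for free (full version). arXiv:1808.09028, 2018.

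[15] A. Pnueli, R. Rosner. On the synthesis of a reactive module. POPL 1989.

[16] R. Rosner. *Modular Synthesis of Reactive Systems.* PhD thesis, Weizmann Institute of Science, 1992.

[17] S. Safra. On the complexity of ω-automata. FOCS 1988.

[18] A. P. Sistla, E. M. Clarke. The complexity of propositional linear temporal logics. *J. ACM* 32(3), 1985.

[19] M. Y. Vardi. The rise and fall of LTL. GandALF 2011.

[20] M. Y. Vardi, P. Wolper. Reasoning about infinite computations. *Inf. Comput.* 115(1), 1994.

[21] M. Zimmermann. Optimal bounds in parametric LTL games. *Theoret. Comput. Sci.* 493, 2013.

[22] M. Zimmermann. Parameterized linear temporal logics meet costs: Still not costlier than LTL. GandALF 2015. arXiv:1509.07206.
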